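# A Complete Harmonic Kernel Decomposition Theorem for Matérn and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The harmonic kernel decomposition (HKD) uses a cyclic symmetry to split a kernel into orthogonal kernels, each computed from finitely many values of the original. We determine all decompositions with this property for the Gaussian kernel and, in dimension at least two, for a class of isotropic kernels containing every Matérn kernel. No symmetry or regularity of the evaluation points is assumed. In the Matérn case, every such decomposition comes from projections in the group algebra of the Euclidean group, modified on a finite-dimensional subspace. The classification includes decompositions that no finite group produces. It also yields a sharp Kraft inequality for evaluation costs, which shows that the HKD is optimal. Finally, we find the exact order of the error of variational Gaussian processes built on these Matérn decompositions.

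## 1 Introduction

Sparse variational Gaussian processes (GPs) summarize a posterior through inducing variables, at a cost cubic in their number (Titsias, 2009). An orthogonal decomposition of the kernel lowers this cost, because each component can carry its own small set of inducing variables. The saving is real only if the components are cheap to evaluate.

Two constructions of this kind are in use. Shi et al. (2020) split off the finite-rank kernel obtained by conditioning on finitely many points. Sun et al. (2021, Theorems 3.5 and 3.8) prove that if $k$ is invariant under a map $G$ of order $T$, then

$$k_t(x,y)=\frac1T\sum_{s=0}^{T-1}e^{-2\pi i ts/T}\,k(x,G^sy),\qquad t=0,\dots,T-1,\tag{1}$$

are orthogonal kernels with sum $k$. The corresponding construction for compact groups is due to Peccati and Pycke (2010). All of these results are sufficient conditions. They do not say which other decompositions exist, whether symmetry is needed, or whether $T$ components must cost $T$ evaluations each.

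In this paper we strengthen the HKD theorem to a necessary and sufficient one. We allow any finite number of evaluation points and coefficients, depending arbitrarily on $y$. Theorem 3.3 describes all the resulting decompositions of the Matérn ($d\ge2$) and Gaussian kernels, the two families underlying the experiments of Sun et al. Theorem 3.4 then shows that the costs $S_t$ of the nondegenerate components satisfy

$$\sum_t 1/S_t\le1,$$

and identifies the cases of equality.

We also sharpen the guarantee for inference. Sun et al. study the independence assumption in their variational posterior asymptotically, with the inducing points fixed. For Gaussian regression we give a finite-sample formula for its worst-case loss over all inducing points. For a Matérn-$\nu$ kernel on $\mathbb R^d$ and $N$ symmetrically distributed inputs, this loss has exact order $N^{(d-2\nu)/(d+2\nu)}$.

## 2 Background

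### 2.1 Symmetries and Group Algebras

Let $k$ be a positive definite kernel on a set $\mathcal X$, with complex reproducing kernel Hilbert space (RKHS) $\mathcal H$. We write $k_y=k(\cdot,y)$, so that $f(y)=\langle f,k_y\rangle$. The finite linear combinations of the $k_y$ form a dense subspace $\mathcal H^\circ$. For a closed subspace $W$, let $\Pi_W$ be the orthogonal projection onto $W$, and let $k_W(x,y)=(\Pi_Wk_y)(x)$.

A *symmetry group* is a group $\Gamma$ acting on $\mathcal X$ with $k(gx,gy)=k(x,y)$. Its group algebra $\mathbb C[\Gamma]$ consists of the finite sums $p=\sum_gp(g)g$, with adjoint $p^*=\sum_g\overline{p(g)}g^{-1}$. Each $g$ acts unitarily on $\mathcal H$ by $k_y\mapsto k_{gy}$. This gives an action of $\mathbb C[\Gamma]$ that respects products and adjoints. We write $E(d)$ for the group of isometries of $\mathbb R^d$.

A *partition of unity* in an algebra with adjoints is a family $p_0,\dots,p_{T-1}$ satisfying

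$$p_t=p_t^*=p_t^2,\qquad p_sp_t=0\ \ (s\ne t),\qquad \sum_tp_t=1 .$$

### 2.2 Gaussian Processes

An *orthogonal decomposition* $k=\sum_tk_t$ is given by $k_t(\cdot,y)=P_tk_y$, where $(P_t)$ is a partition of unity by operators on $\mathcal H$. Equivalently, $\mathcal H$ is the orthogonal sum of the RKHSs $\mathcal H_t=P_t\mathcal H$ of the $k_t$. A process $f\sim\mathcal{GP}(0,k)$ then splits into independent processes $f_t\sim\mathcal{GP}(0,k_t)$.

The harmonic variational GP (HVGP) of Sun et al. chooses finite sets $Z_t$ and gives the vectors $f_t(Z_t)$ independent Gaussian variational distributions. It retains the prior conditionals and maximizes the evidence lower bound (ELBO). This construction makes sense for any real orthogonal decomposition.

## 3 Finite Kernel Decompositions

In this section we classify the decompositions that can be evaluated in finite terms, and we derive their minimal cost. Proofs are in Appendix A.2.

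### 3.1 Finite Decompositions and Rough Kernels

**Definition 3.1 (Finite Decomposition).** An orthogonal decomposition is *finite* if for every $t$ and $y$ there are finitely many numbers $a_{t,s}(y)$ and points $G_{t,s}(y)\in\mathcal X$ with

$$k_t(x,y)=\sum_s a_{t,s}(y)\,k\big(x,G_{t,s}(y)\big)\quad\text{for all }x.\tag{2}$$

The *cost* $S_t$ is the supremum over $y$ of the least number of terms needed.

For real decompositions, this says that each $f_t(y)$ is a linear combination of finitely many values of $f$. We assume neither continuity nor measurability in $y$, and we do not assume $S_t<\infty$.

**Definition 3.2 (Rough Kernel).** A continuous kernel $k(x,y)=\Phi(|x-y|^2)$ on $\mathbb R^d$ is *rough* if $\Phi$ is real-analytic on $(0,\infty)$ and, for all $c\in\mathbb R$ and $0<\lambda\ne1$, the function $\Phi(\lambda u)-c\Phi(u)$ does not extend analytically to $u=0$.

Thus $\Phi$ has a singularity at the origin that is not exactly self-similar. It suffices that the expansion of $\Phi$ at $0$ contains two nonanalytic powers with different exponents.

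A Matérn kernel contains $u^\nu$ and $u^{\nu+1}$, both multiplied by $\log u$ when $\nu$ is an integer. Cancelling both would require $\lambda^\nu=c=\lambda^{\nu+1}$, so **every Matérn kernel is rough**. The powered exponential and generalized Cauchy kernels, $\Phi(u)=e^{-u^\beta}$ and $(1+u^\beta)^{-\beta'}$ with $0<\beta<1$ and $\beta'>0$, are also rough. Unequal lengthscales are handled by a linear change of coordinates.

### 3.2 The Complete Decomposition Theorem

The Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$ needs one more piece of notation. Put $e_y=e^{|y|^2/2}k_y$, so that $\langle e_y,e_x\rangle=e^{x\cdot y}$. For $A\in\mathbb R^{d\times d}$ and $b,h\in\mathbb R^d$, define an operator on $\mathcal H^\circ$ by $M_{A,b,h}\,e_y=e^{h\cdot y}e_{Ay+b}$. Direct computation gives

$$M_{A,b,h}M_{A',b',h'}=e^{h\cdot b'}M_{AA',\,Ab'+b,\,h'+A'^\top h},\qquad M_{A,b,h}^*=M_{A^\top,h,b}.\tag{3}$$

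These operators therefore span an algebra $\mathcal A$ with adjoints.

**Theorem 3.3 (Complete Harmonic Kernel Decomposition).**

**(a)** *Let $k$ be any kernel, $\Gamma$ any symmetry group, and $(p_t)$ a partition of unity in $\mathbb C[\Gamma]$. Let $W\subset\mathcal H^\circ$ be a finite-dimensional subspace invariant under every $p_t$, with any orthogonal splitting $W=\bigoplus_tW_t$. Then*

$$k_t(x,y)=k_{W_t}(x,y)+\sum_gp_t(g)\,(k-k_W)(x,gy)\tag{4}$$

*is a finite decomposition of $k$.*

**(b)** *If $k$ is rough and $d\ge2$, then every finite decomposition has the form (4) with $\Gamma=E(d)$. The elements $p_t$ are unique.*

**(c)** *If $k$ is Gaussian and $d\ge1$, then the finite decompositions are exactly the partitions of unity in $\mathcal A$. Each can be written uniquely as $P_t=p_t+Q_t$, where $(p_t)$ is a partition of unity in $\mathbb C[E(d)]$ and $Q_t$ is a linear combination of operators $M_{A,b,h}$ with $\det A=0$.*

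Part (a) is elementary. It gives the HKD (1) when $\Gamma$ is cyclic and $W=0$, and the decomposition of Shi et al. when $\Gamma$ is trivial. The substance lies in (b) and (c), where the symmetry is a conclusion.

Both proofs begin by showing that the points and coefficients in (2) are analytic on some ball. For rough kernels, we then compare the singularities of $k_t$ in its two arguments, which forces each evaluation map to be constant or an isometry. The Gaussian kernel has no singularities, and a transcendence argument takes their place.

### 3.3 Examples of Finite Decompositions

**Beyond finite groups.** On $\mathbb R^2$, let $F$, $R$ and $R'$ be the reflections in the lines $x_2=0$, $x_1=0$ and $x_1=1$. Since $F$ commutes with $R$ and $R'$, the elements

$$\tfrac14(1+F)(1\pm R),\qquad\tfrac14(1-F)(1\pm R')$$

form a partition of unity. They split any isotropic kernel into four real kernels of cost at most four. The product $R'R$ is a translation. By uniqueness in Theorem 3.3, no finite group of isometries produces this decomposition of a rough or Gaussian kernel.

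**The Gaussian kernel is an exception to (b).** Let $A$ be an orthogonal projection matrix with $0<\operatorname{rank}A<d$. By (3), $M_{A,0,0}$ is an orthogonal projection. It has infinite rank and cost one, although its part in $\mathbb C[E(d)]$ is zero.

**Dimension one is an exception to (b).** The rough kernel $e^{-|x-y|}$ on $\mathbb R$ is Markov. Conditioning on $n$ points leaves independent residual processes on $n+1$ intervals. Each residual value involves $f(y)$ and at most two endpoint values. This gives arbitrarily many components of infinite rank and cost at most three, which the next theorem forbids when $d\ge2$.

### 3.4 Computational Cost

Call an operator *thin* if it maps $\mathcal H^\circ$ into $\operatorname{span}\{k_z:z\in Z\}$, where $Z$ is a finite union of affine hyperplanes. A component is *full* if $P_t$ is not thin. In Theorem 3.3(b) and (c), the full components are those with $p_t\neq0$. For rough kernels they are exactly the components of infinite rank.

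**Theorem 3.4 (Kraft Inequality).** *Let $k$ be Gaussian, or rough with $d\ge2$. Every finite decomposition satisfies*

$$\sum_{t\ \mathrm{full}}\frac1{S_t}\le1 .$$

*Equality holds if and only if every nonzero component has the form*

$$k_t(x,y)=\frac1{|\Gamma_t|}\sum_{g\in\Gamma_t}\chi_t(g)\,k(x,gy)$$

*for a finite subgroup $\Gamma_t\subset E(d)$ and a homomorphism $\chi_t$ from $\Gamma_t$ to the unit circle.*

*If $T$ full components can all be evaluated from the same $T$ points $G_1(y),\dots,G_T(y)$, then they are the multi-way HKD of an abelian group of $T$ isometries.*

Hence $T$ full components have $\max_tS_t\ge T$ and, by the Cauchy–Schwarz inequality, $\sum_tS_t\ge T^2$. For $d\ge2$, the HKD of a rotation by $2\pi/T$ attains both bounds. Components with separate inducing points are evaluated separately, which causes the factor $T^2$ in the kernel cost of the HVGP. No formula of type (2) can improve this count.

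## 4 Variational Gaussian Processes

We now ask how accurate an HVGP can be. Proofs are in Appendix A.3. Throughout, $k$ is continuous on $\mathbb R^d$, $k(x,x)\le1$, the components are real, and we use the real RKHS. We observe $f$ at $x_1,\dots,x_N$ with independent Gaussian noise of variance $\sigma^2$.

### 4.1 The Price of Independence

Let $\mathbf K$ and $\mathbf K_t$ be the Gram matrices of $k$ and $k_t$ at the inputs, and set

$$\Delta_N=\tfrac12\sum_t\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)-\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K).$$

**Proposition 4.1.** *The ELBO lost by imposing independence across components, maximized over all inducing sets, equals $\Delta_N$. The KL divergence from an HVGP to the exact posterior, minimized over all inducing sets and variational parameters, also equals $\Delta_N$.*

Now let the inputs be independent with law $\rho$. We call the decomposition *$\rho$-orthogonal* if the spaces $\mathcal H_t$ are mutually orthogonal in $L^2(\rho)$. Define the leverage functions

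$$\ell_t(x)=\sup_{0\ne f\in\mathcal H}\frac{(P_tf)(x)^2}{\sigma^2\|f\|_{\mathcal H}^2+N\|f\|_{L^2(\rho)}^2},\qquad \ell=\sum_t\ell_t .$$

**Theorem 4.2 (Finite-Sample Error).** *Suppose the decomposition is $\rho$-orthogonal and $\ell\le\varepsilon\le1$ holds $\rho$-almost everywhere. With $L=\log(1+N/\sigma^2)$,*

$$\Big|\,\mathbb E\Delta_N-\frac N4\sum_{s\ne t}\mathbb E_\rho[\ell_s\ell_t]\,\Big|\le\Big(\tfrac43\sqrt\varepsilon+16\,\varepsilon L\Big)\,N\,\mathbb E_\rho[\ell^2].$$

### 4.2 The Threshold for Matérn Kernels

Together with the classification, this settles the accuracy of all finite Matérn decompositions that have more than one component of infinite rank.

**Theorem 4.3.** *Let $k$ be Matérn-$\nu$ with $d\ge2$. Let $\rho$ have a density that is bounded above and away from zero on a bounded Lipschitz domain, and vanishes elsewhere. Fix $\sigma$ and a real finite decomposition with at least two components of infinite rank.*

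1. *If the decomposition is $\rho$-orthogonal, then $\rho$ is invariant under every isometry appearing in the $p_t$. The converse holds when $W=0$ in (4).*
2. *If it is $\rho$-orthogonal, then $\mathbb E\Delta_N\asymp N^{(d-2\nu)/(d+2\nu)}$ as $N\to\infty$.*
3. *If it is not, then $\liminf_N\mathbb E\Delta_N>0$.*

*In particular, $\mathbb E\Delta_N\to0$ if and only if the decomposition is $\rho$-orthogonal and $\nu>d/2$.*

Sun et al. (2021, Theorem 4.2) give invariance of $\rho$ as a sufficient condition for asymptotic block diagonality at fixed inducing points. Theorem 4.3 shows that invariance is necessary for convergence to the exact posterior, and that it does not suffice. For the Matérn-3/2 kernel and a $\rho$-orthogonal decomposition, the best expected KL divergence vanishes for $d=2$, has constant order for $d=3$, and diverges for $d\ge4$.

## 5 Related Works

Decomposing invariant processes by group representations is classical. The closest general result is that of Peccati and Pycke (2010), who treat compact groups and also obtain orthogonality under invariant measures. Azangulov et al. (2022) develop such expansions for computation on homogeneous spaces. Elesedy (2021) studies the splitting of an RKHS into invariant functions and their complement, and Steinert and Ginsbourger (2026) study scalable equivariant GPs. These works start from a group, whereas we recover the group from the decomposition. The finite-rank term in (4) is the idea of Shi et al. (2020).

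Ikeda et al. (2019) prove that, for a class of analytic kernels, only affine maps induce bounded composition operators. Our operators are sums of weighted compositions, and our rough kernels are not analytic. Entire functions that are exponential polynomials in separate variables were studied by A. L. Ronkin (1978) and L. I. Ronkin (1996). Lemma A.4 is a statement of that kind, and we do not claim the phenomenon as new. We include a proof based on Ax (1971).

The estimate for a single group-algebra projection in Theorem 3.4 is a form of Kaplansky's trace argument (see Passman, 1977). The classification is what makes it applicable to arbitrary formulas (2).

Burt et al. (2020) and Nieman et al. (2022) analyze the error caused by having too few inducing variables. The error $\Delta_N$ is caused by independence, and it persists however many inducing variables are used.

## 6 Conclusion

For rough kernels in dimension at least two, isometries and finite-rank conditioning account for all finite orthogonal decompositions. The Gaussian kernel adds only terms supported on hyperplanes. These classifications give the optimal evaluation cost and, for Matérn kernels, the exact condition for variational convergence.

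Our converse does not cover other analytic kernels, such as the rational quadratic. The cost bound concerns exact formulas of type (2), and the inference results assume a Gaussian likelihood.

## A Proofs

### A.1 Lemmas

Here $k(x,y)=\kappa(x-y)$ is rough or Gaussian, and "analytic" means real-analytic, with complex values allowed. For rough kernels we repeatedly use the following fact.

$(\ast)$ *The function $\Phi(r^2)$ does not agree, for small $r\ne0$, with a function meromorphic at $0$.*

Indeed, such a function would be bounded and even, hence analytic in $r^2$. This contradicts Definition 3.2 with $c=0$.

**Lemma A.1.** *For distinct points $z_1,\dots,z_S$, the functions $\kappa(\cdot-z_s)$ and $\partial_i\kappa(\cdot-z_s)$ are linearly independent on $\mathbb R^d\setminus\{z_1,\dots,z_S\}$.*

*Proof.* For the Gaussian kernel, this is the independence of exponentials with distinct frequencies over the polynomials.

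For a rough kernel, consider a linear relation near one point $z_s$. It shows that the corresponding combination $a\kappa+v\cdot\nabla\kappa$ extends analytically to $0$. So do its even part $a\kappa$ and its odd part $v\cdot\nabla\kappa$. On the line $x=r\theta$, with $|\theta|=1$, these equal $a\Phi(r^2)$ and $(v\cdot\theta)\frac{d}{dr}\Phi(r^2)$. By $(\ast)$ and continuity of $\Phi$, we get $a=0$ and $v\cdot\theta=0$ for every $\theta$. ∎

**Lemma A.2 (Local Regularity).** *Let $P$ be bounded and self-adjoint, with $P\mathcal H^\circ\subset\mathcal H^\circ$. On some open ball $U$,*

$$Pk_y=\sum_{s=1}^Sa_s(y)\,k_{G_s(y)},\tag{5}$$

*where $S\ge0$, the $a_s$ and $G_s$ are analytic, the $a_s$ do not vanish, and the points $G_s(y)$ are distinct.*

*Proof.* Let $E_{S,n}$ be the set of $y$ for which $Pk_y=\sum_{s=1}^Sa_sk_{z_s}$ with

$$1/n\le|a_s|\le n,\qquad|z_s|\le n,\qquad|z_s-z_{s'}|\ge1/n\quad(s\ne s').$$

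The parameter set is compact and $y\mapsto k_y$ is continuous, so $E_{S,n}$ is closed. These sets cover $\mathbb R^d$. By Baire's theorem, one of them has an interior point $y_1$.

By Lemma A.1, the parameters $\omega(y)=(a_s,z_s)_s$ are unique up to order. Compactness then lets us order them so that $\omega(y)\to\omega(y_1)$ as $y\to y_1$.

Lemma A.1 also provides finitely many points $x_i$, different from the $z_s(y_1)$, for which

$$\Theta(\omega)=\Big(\sum_sa_s\kappa(x_i-z_s)\Big)_i$$

has injective differential at $\omega(y_1)$. The map $\Theta$ is analytic there, so it has a local analytic left inverse. By self-adjointness,

$$\Theta(\omega(y))_i=(Pk_y)(x_i)=\overline{(Pk_{x_i})(y)}.$$

Since $Pk_{x_i}\in\mathcal H^\circ$, the right side is analytic in $y$ outside a finite set. Choose $U$ close to $y_1$ and disjoint from these finite sets. ∎

**Lemma A.3 (Local Rigidity).** *Let $k$ be rough and $d\ge2$. On a ball $U$, let $G:U\to\mathbb R^d$ be analytic and nonconstant, and let $a$ be analytic and nowhere zero. Suppose that for every $y_0\in U$ there is $b\in\mathbb C$ such that*

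$$a(y)\Phi(w)-b\,\Phi(u),\qquad w=|G(y)-G(y_0)|^2,\quad u=|y-y_0|^2,\tag{6}$$

*is analytic in $y$ near $y_0$. Then $G$ is the restriction of an isometry and $a$ is constant.*

*Proof.* By analyticity it is enough to work on a smaller ball. We may therefore assume that $DG$ has constant positive rank.

Suppose $G(y_1)=G(y_0)$. On a line through $y_1$ with direction outside $\ker DG(y_1)$, the function $w$ is the square of an analytic local coordinate. By $(\ast)$, $\Phi(w)$ is not analytic at $y_1$. Taking $y_1=y_0$ shows that $b\ne0$. Moreover, (6) makes $\Phi(w)$ analytic on a punctured neighbourhood of $y_0$, so $y_0$ is isolated in its fibre. By the constant rank theorem, $DG$ is invertible.

We will show that $DG$ is everywhere orthogonal. This suffices: $G$ is then an isometry, so $w=u$ and $(a-b)\Phi(u)$ is analytic. Applying $(\ast)$ on lines through $y_0$ gives $a\equiv b$.

We need one expansion. Suppose $G$ is conformal, meaning that $DG(y)$ is $\lambda(y)>0$ times an orthogonal matrix at every point. Put $\xi=y-y_0$. Since $G(y)-G(y_0)=DG(y_0+\xi/2)\xi+O(|\xi|^3)$,

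$$w=\lambda(y_0)^2\,u\,\big(1+\xi\cdot\nabla\log\lambda(y_0)+O(|\xi|^2)\big).\tag{7}$$

We distinguish two cases, according to whether there are real functions $m,n$, meromorphic at $0$, such that

$$\Phi'=m\Phi+n\quad\text{on some interval }(0,\delta).\tag{8}$$

**Case 1: no relation (8) holds.** Then $1$, $\Phi(|x|^2)$ and $\Phi'(|x|^2)$ are linearly independent over the analytic germs at $x=0$. To see this, take a relation with a nonzero coefficient of $\Phi'$, and restrict it to a line on which that coefficient is not identically zero. Solving for $\Phi'$ and taking real and even parts gives (8). A relation without $\Phi'$ is excluded by $(\ast)$. Since $x=G(y)-G(y_0)$ is an analytic coordinate, the same independence holds for $1,\Phi(w),\Phi'(w)$.

Apply a rotation field $X=\xi_i\partial_j-\xi_j\partial_i$ to (6). As $Xu=0$, the function

$$(Xa)\Phi(w)+a\,(Xw)\Phi'(w)$$

is analytic. Hence $Xa=Xw=0$, so $a$ and $w$ are constant on small spheres about $y_0$. It follows that $\nabla a(y_0)=0$, that $G$ is conformal at $y_0$, and that the Taylor expansion of $w$ has no cubic term.

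This holds at every $y_0$. Thus $a$ is constant, and (7) shows that $\lambda$ is constant. So $G$ is a similarity and $w=\lambda^2u$. By (6), the function $\Phi(\lambda^2u)-\operatorname{Re}(b/a)\Phi(u)$ is analytic in $y$, hence in $u$. Roughness gives $\lambda=1$.

**Case 2: a relation (8) holds.** Let $\Lambda$ be a primitive of $m$ on $(0,\delta)$. The function $m$ has a pole at $0$. Otherwise $(e^{-\Lambda}\Phi)'=e^{-\Lambda}n$ would be meromorphic, and $e^{-\Lambda}\Phi$ would be a meromorphic function plus a multiple of $\log u$. Boundedness would then make $\Phi$ analytic.

Differentiate (6), substitute (8), and use (6) to eliminate $\Phi(w)$. This shows that each coordinate of

$$\Big(\frac{\nabla a}{a}+m(w)\nabla w-m(u)\nabla u\Big)\,b\,\Phi(u)$$

is a quotient of analytic germs. So is each coordinate of the bracket. Restricting to a generic line and using $(\ast)$, we conclude that the bracket vanishes. A punctured ball is connected, so taking real parts and integrating gives

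$$\Lambda(w)-\Lambda(u)=\psi(y)+C(y_0),\qquad\psi=-\log|a|.\tag{9}$$

If the pole has order at least two, then $\Lambda(u)\sim cu^{-j}$ with $c\ne0$ and $j\ge1$. The right side of (9) is bounded near $y_0$, so $w/u\to1$. Thus $DG(y_0)$ is orthogonal.

Suppose instead that the pole is simple. We may write $\Lambda(u)=\gamma\log u+B(u)$, where $\gamma\ne0$, $B$ is analytic and $B(0)=0$.

We claim that $B\not\equiv0$. Otherwise $(u^{-\gamma}\Phi)'=u^{-\gamma}n$, and termwise integration gives

$$\Phi(u)=cu^\gamma+c'u^\gamma\log u+(\text{a meromorphic function}),$$

with $c'=0$ unless $\gamma$ is an integer. Then $\Phi(2u)-2^\gamma\Phi(u)$ is meromorphic and bounded, hence analytic, contrary to roughness.

By (9), $w/u$ has a limit at each $y_0$. So $G$ is conformal and $2\gamma\log\lambda(y_0)=\psi(y_0)+C(y_0)$. Comparing first-order terms in (7) and (9) gives $\nabla\psi=\gamma\nabla\log\lambda$ at every point. Therefore (9) becomes

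$$\gamma\log\frac{w}{u\,\lambda(y)\lambda(y_0)}=B(u)-B(w).\tag{10}$$

The left side extends to a harmonic function of $y$ that vanishes at $y_0$:

- For $d\ge3$, Liouville's theorem says that a conformal map is a Möbius map. Such maps satisfy $w=u\lambda(y)\lambda(y_0)$, so the left side is zero.
- For $d=2$, we may take $G$ holomorphic after a reflection. The left side is then $\gamma$ times the log modulus of the holomorphic function $(G(y)-G(y_0))^2/\big((y-y_0)^2G'(y)G'(y_0)\big)$, which equals $1$ at $y_0$.

Let $B_ju^j$ be the first nonzero term of $B$. The right side of (10) is $B_j\big(1-\lambda(y_0)^{2j}+o(1)\big)u^j$. If $\lambda(y_0)\ne1$, it has a strict constant sign on small spheres about $y_0$, contradicting the mean value property. Hence $\lambda\equiv1$. ∎

**Lemma A.4.** *If $k$ is Gaussian and $P$ is as in Lemma A.2, then $P\in\mathcal A$.*

*Proof.* We use the following theorem of Ax (1971). If analytic functions $f_1,\dots,f_n$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then

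$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\partial f_i/\partial y_j).$$

By an *exponential sum* we mean a finite linear combination of functions $e^{h\cdot y}$ with $h\in\mathbb R^d$. Let $\mathbb K$ be the field of functions on $U$ generated by these sums and the coordinates of $y$.

Rewrite (5) as $Pe_y=\sum_s\alpha_s(y)e_{G_s(y)}$. Then

$$E(x,y):=\langle Pe_y,e_x\rangle=\sum_s\alpha_s(y)e^{x\cdot G_s(y)}\qquad(x\in\mathbb R^d,\ y\in U).\tag{11}$$

For every $x$, the function $E(x,y)=\langle e_y,Pe_x\rangle$ is an exponential sum in $y$. For $x\in U$ it equals $\sum_s\overline{\alpha_s(x)}e^{y\cdot G_s(x)}$. Thus all its $x$-derivatives at a fixed $x_0\in U$ lie in $\mathbb K$.

*The maps $G_s$ are affine.* For generic $v\in\mathbb R^d$, the functions $g_s=v\cdot G_s$ are distinct. For all $j\ge0$, the field $\mathbb K$ contains

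$$(v\cdot\nabla_x)^jE(x_0,\cdot)=\sum_s\alpha_se^{x_0\cdot G_s}g_s^{\,j}\qquad\text{and}\qquad E(jv,\cdot)=\sum_s\alpha_s(e^{g_s})^j .$$

Given moments $\mu_j=\sum_s\beta_s\zeta_s^j$ with nonzero $\beta_s$ and distinct $\zeta_s$, the coefficients of $\prod_s(X-\zeta_s)$ solve a linear system whose entries are moments. Its matrix $(\mu_{i+j})_{0\le i,j<S}$ is invertible by the Vandermonde formula. Hence both $g_s$ and $e^{g_s}$ are algebraic over $\mathbb K$.

They are therefore algebraic over some field $\mathbb C(y,e^{h_1\cdot y},\dots,e^{h_n\cdot y})$, where we may take the $h_i$ to be $\mathbb Q$-independent and to span $\mathbb R^d$. This field has transcendence degree at most $n+d$. By Ax's theorem, the $n+1$ functions $h_1\cdot y,\dots,h_n\cdot y,g_s$ must be $\mathbb Q$-dependent modulo constants. So $g_s$ is affine. Varying $v$ gives $G_s(y)=A_sy+b_s$.

*The $\alpha_s$ are exponential sums.* Cramer's rule, applied to $E(jv,\cdot)$ for $0\le j<S$, gives exponential sums $D\ne0$ and $N_s$ with $D\alpha_s=N_s$. By (11),

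$$D(y)E(x,y)=\sum_sN_s(y)\,e^{x\cdot b_s}e^{(A_s^\top x)\cdot y}.$$

Let $\mathcal F$ be the countable group generated by the frequencies of $D$ and the $N_s$. For almost every $x$, distinct matrices $A$ among the $A_s$ give distinct cosets $A^\top x+\mathcal F$. Keep only the frequencies in one coset and divide by $D$. This shows that $\sum_{s:A_s=A}\alpha_se^{x\cdot b_s}$ is an exponential sum. The $b_s$ in this sum are distinct, so varying $x$ shows that each $\alpha_s$ is an exponential sum.

Thus $P$ agrees with an element of $\mathcal A$ on $e_y$ for $y\in U$. The inner products of both with any $e_x$ are analytic in $y$, so they agree for all $y$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.3(a).** Each $p_t$ is self-adjoint and preserves $W$, so it commutes with $\Pi_W$. Hence the operators $P_t=\Pi_{W_t}+(I-\Pi_W)p_t$ form a partition of unity. They preserve $\mathcal H^\circ$, and $(P_tk_y)(x)$ is the right side of (4). ∎

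For the remaining parts, note that **a thin element $p\in\mathbb C[E(d)]$ is zero**. Indeed, for generic $y$ the points $gy$ with $g\in\operatorname{supp}p$ are distinct and avoid the hyperplanes, so Lemma A.1 applies. This gives the uniqueness claims and the description of full components in Section 3.4.

**Proof of Theorem 3.3(b).** Fix $P=P_t$ and apply Lemma A.2. Let $G_s$ be nonconstant, take $y_0\in U$, and evaluate (5) at $x=G_s(y_0)$. The terms with $s'\ne s$ are analytic in $y$ near $y_0$. The left side equals $\overline{(Pk_x)(y)}$, a finite combination of translates of $\kappa$. Near $y_0$ it is therefore $b\kappa(y-y_0)$ plus an analytic function.

Lemma A.3 now shows that $G_s$ is an isometry and $a_s$ is constant. Collect these terms into $p\in\mathbb C[E(d)]$ and put $Q=P-p$. For $y\in U$, the vector $Qk_y$ lies in the finite-dimensional space $W'$ spanned by the $k_{G_s}$ with $G_s$ constant.

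To make this global, take $f\in\mathcal H^\circ$ orthogonal to $W'$. Then $(Q^*f)(y)=\langle f,Qk_y\rangle=0$ on $U$. The function $Q^*f=Pf-p^*f$ lies in $\mathcal H^\circ$, so it is continuous and is analytic outside a finite set. The complement of that set is connected because $d\ge2$, and hence $Q^*f=0$. Such $f$ are dense in $W'^\perp$, so the range of $Q$ lies in $W'$.

We have shown that $P_t=p_t+Q_t$, where the ranges of all the $Q_t$ lie in one finite-dimensional space $W''\subset\mathcal H^\circ$. Since $(P_t)$ is a partition of unity, the elements

$$p_t-p_t^*,\qquad p_sp_t-\delta_{st}p_t,\qquad 1-\sum_tp_t$$

act with finite rank. They preserve $\mathcal H^\circ$, so they are thin and therefore zero.

Put $W=\sum_tp_tW''$. This space contains $W''$ and is invariant under every $p_t$ and $P_t$. Each $Q_t$ is self-adjoint with range in $W$, so it vanishes on $W^\perp$. With $W_t=P_tW$, we obtain $P_t=\Pi_{W_t}+(I-\Pi_W)p_t$. ∎

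**Proof of Theorem 3.3(c).** If $p=p^*=p^2$ in $\mathcal A$, then $\|pf\|^2=\langle pf,f\rangle$, so $\|pf\|\le\|f\|$ on $\mathcal H^\circ$. Every partition of unity in $\mathcal A$ therefore extends to a finite decomposition. Lemma A.4 gives the converse.

The operators $M_{A,b,h}$ are linearly independent, as one sees by applying them to $e_y$ for generic $y$. By (3), discarding the terms with $\det A=0$ respects products and adjoints. Applied to $(P_t)$, it produces a partition of unity $(p_t)$, and the discarded parts are thin. It remains to show that each nonzero $p=p_t$ lies in $\mathbb C[E(d)]$.

Let $\delta$ be the largest value of $|\det A|$ occurring in $p$, and let $q$ be the sum of the terms attaining it. Since $q$ is self-adjoint and nonzero, $q^2\ne0$. But $q^2$ is the part of $p^2=p$ with $|\det A|=\delta^2$, so $\delta^2\le\delta$. The same argument for the smallest value gives the reverse inequality. Thus $|\det A|=1$ in every term.

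Write $pk_y=\sum_{A,b}\omega_{A,b}(y)k_{Ay+b}$, where

$$\omega_{A,b}(y)=e^{(|Ay|^2-|y|^2)/2}\sum_hc_{A,b,h}\,e^{(h+A^\top b)\cdot y}$$

and only nonzero coefficients are listed. Take $y=r\theta$ with $\theta$ generic, and let $r\to\infty$. Centres with different $A$ move apart, so the Gram matrix of the $k_{Ay+b}$ tends to a positive definite matrix. Since $\|pk_y\|\le1$, every $\omega_{A,b}(r\theta)$ stays bounded.

This forces $|A\theta|\le|\theta|$ for almost every $\theta$. Together with $|\det A|=1$, it follows that $A$ is orthogonal. Boundedness then forces $(h+A^\top b)\cdot\theta\le0$ for almost every $\theta$, so $h+A^\top b=0$. Each $\omega_{A,b}$ is thus constant, and $p\in\mathbb C[E(d)]$. ∎

**Proof of Theorem 3.4.** Let $t$ be full, and put $n_t=|\operatorname{supp}p_t|$. For generic $y$, the $n_t$ points in $p_tk_y$ are distinct and differ from those in $Q_tk_y$. Lemma A.1 gives $S_t\ge n_t$.

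From $p_t=p_t^2$ we get $\|p_t\|_1\le\|p_t\|_1^2$, where $\|p\|_1=\sum_g|p(g)|$. From $p_t=p_t^*p_t$ we get $p_t(1)=\sum_g|p_t(g)|^2$. Hence

$$1\le\|p_t\|_1^2\le n_t\,p_t(1)\le S_t\,p_t(1).$$

Since $\sum_tp_t(1)=1$, the inequality follows.

Suppose equality holds. Then $S_t=n_t$, so $Q_tk_y=0$ for generic $y$, and $Q_t=0$ by continuity. The full components now sum to the identity, so the others vanish. Also $\|p_t\|_1=1$, and $|p_t(g)|=1/n_t$ on the support.

As $\|p_t^2\|_1=\|p_t\|_1^2$, no cancellation occurs in the product $p_t^2$. For $g,g'$ in the support, $p_t(gg')$ is thus a positive multiple of $p_t(g)p_t(g')$. The support is therefore a finite subgroup $\Gamma_t$, and $\chi_t=n_tp_t$ is a homomorphism. Conversely, components of this form have $1/S_t=p_t(1)$, which gives equality.

Finally, suppose $T$ full components share $T$ evaluation points. Then equality holds with $|\Gamma_t|=T$. Evaluating at a generic $y$ gives $|\bigcup_t\Gamma_t|\le T$, so the subgroups coincide. A group of order $T$ with $T$ distinct one-dimensional characters is abelian. Writing it as a product of cyclic groups gives the multi-way HKD. ∎

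### A.3 Proofs for Section 4

Let $J=I+\sigma^{-2}\sum_nk_{x_n}\otimes k_{x_n}$, and let $J_V$ be its compression to a subspace $V$.

**Proof of Proposition 4.1.** Put $V_t=\operatorname{span}\{P_tk_z:z\in Z_t\}$ and $V=\bigoplus_tV_t$. In orthonormal coordinates, the inducing variables form a standard Gaussian vector $\xi\in V$, and $\mathbb E[f(x)\mid\xi]=\langle\xi,k_x\rangle$. Completing the square shows that the ELBO is a constant minus $\mathrm{KL}\big(q\,\|\,\mathcal N(\mu,J_V^{-1})\big)$, for some $\mu$.

The best product distribution has mean $\mu$ and covariances $J_{V_t}^{-1}$. Its loss is

$$\Delta(V)=\tfrac12\sum_t\log\det J_{V_t}-\tfrac12\log\det J_V=\mathrm{KL}\Big(\mathcal N(0,J_V)\,\Big\|\,\bigotimes_t\mathcal N(0,J_{V_t})\Big).$$

By the data processing inequality, $\Delta(V)$ cannot decrease when the $V_t$ grow. If every $Z_t$ contains the inputs, then $V$ contains every $P_tk_{x_n}$. In that case $\Delta(V)=\Delta_N$ by Sylvester's determinant identity. This proves the first claim.

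For such inducing sets the unrestricted Gaussian family contains the exact posterior, so the best HVGP has divergence $\Delta_N$. Adding inducing points only enlarges the HVGP family, which proves the second claim. ∎

**Proof of Theorem 4.2.** Let $C=\mathbb EJ$. By $\rho$-orthogonality, $C$ commutes with every $P_t$. Put

$$v_x=\sigma^{-1}C^{-1/2}k_x,\qquad M=\mathbb E[v_x\otimes v_x],\qquad Y_n=v_{x_n}\otimes v_{x_n}-M.$$

Then $\ell_t(x)=\|P_tv_x\|^2$, $\ell(x)=\|v_x\|^2$ and $NM=I-C^{-1}\preceq I$.

Let $Y=\sum_nY_n$ and $Y'=\sum_tP_tYP_t$. Both are trace class, and $I+Y=C^{-1/2}JC^{-1/2}\succeq e^{-L}I$. The same lower bound holds for $I+Y'$. Multiplicativity of Fredholm determinants gives

$$2\Delta_N=\operatorname{tr}\log(I+Y')-\operatorname{tr}\log(I+Y).$$

Write $\log(1+z)=z-z^2/2+r(z)$, where $r(z)=\int_0^zs^2(1+s)^{-1}ds$. We have $\operatorname{tr}Y'=\operatorname{tr}Y$, and $Y'$ is orthogonal to $Y-Y'$ in the Hilbert–Schmidt inner product. Therefore

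$$\Delta_N=\tfrac14\|Y-Y'\|_{\rm HS}^2+\tfrac12\big(\operatorname{tr}r(Y')-\operatorname{tr}r(Y)\big).\tag{12}$$

The operator $M$ is block diagonal, so independence of the inputs gives

$$\mathbb E\|Y-Y'\|_{\rm HS}^2=N\sum_{s\ne t}\mathbb E[\ell_s\ell_t].$$

For $z\ge-\frac12$ we have $|r(z)|\le\frac23|z|^3$. For $e^{-L}-1\le z<-\frac12$ we have $|r(z)|\le Lz^2\le4Lz^4$. Passing to diagonal blocks does not increase Schatten norms. The last term of (12) is thus at most $\frac23\operatorname{tr}|Y|^3+4L\operatorname{tr}Y^4$ in absolute value.

Put $\eta=N\mathbb E[\ell^2]$. Then $\mathbb E\operatorname{tr}Y^2=N\operatorname{tr}\mathbb EY_1^2\le\eta$. Also $\|Y_1\|\le\varepsilon$ and $\mathbb EY_1^2\preceq\varepsilon M\preceq(\varepsilon/N)I$. Expanding the fourth power and using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$ gives

$$\mathbb E\operatorname{tr}Y^4\le N\,\mathbb E\operatorname{tr}Y_1^4+3N^2\operatorname{tr}\big[(\mathbb EY_1^2)^2\big]\le(\varepsilon^2+3\varepsilon)\eta\le4\varepsilon\eta.$$

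By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}|Y|^3\le2\sqrt\varepsilon\,\eta$. Taking expectations in (12) finishes the proof. ∎

**Proof of Theorem 4.3.** Up to equivalence of norms, $\mathcal H$ is the Sobolev space $H^\alpha(\mathbb R^d)$ with $\alpha=\nu+d/2$. Apply Theorem 3.3(b), and choose a finite set $Z$ with $W\subset\operatorname{span}\{k_z:z\in Z\}$. By uniqueness the $p_t$ are real, so $p_t(g^{-1})=p_t(g)$. Every $f\in\mathcal H$ that vanishes on $Z$ satisfies

$$(P_tf)(x)=\sum_gp_t(g)f(gx).\tag{13}$$

Call $x$ *generic* if the points $gx$, for $g\in\bigcup_t\operatorname{supp}p_t$, are distinct and avoid $Z$. Generic points form an open set of full measure. We also write $\rho$ for the density, and $\Omega$ for the domain.

*Part 1.* The decomposition is $\rho$-orthogonal exactly when every $P_t$ is symmetric for the $L^2(\rho)$ inner product. For $f,\varphi$ vanishing on $Z$, equation (13) and a change of variables give

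$$\int\big[(P_tf)\varphi-f(P_t\varphi)\big]\rho\,dx=\sum_gp_t(g)\int f(gx)\varphi(x)\big[\rho(x)-\rho(gx)\big]dx.$$

When $W=0$ we may take $Z=\emptyset$, so invariance implies $\rho$-orthogonality.

Conversely, fix a generic $x_0$ and $g\in\operatorname{supp}p_t$. Choose a smooth bump $f$ that equals $1$ near $gx_0$ and vanishes near $Z$ and the other images of $x_0$. Letting $\varphi$ range over smooth functions supported near $x_0$ shows that $\rho=\rho\circ g$ almost everywhere near $x_0$.

*Part 2.* Put $\theta=d/(2\alpha)<1$ and $R=N^{1/(2\alpha)}$. Stein's extension operator for a Lipschitz domain is bounded on all Sobolev spaces of nonnegative integer order (Stein, 1970, Chapter VI). By interpolation, $f|_\Omega$ has an extension $\tilde f$ with $\|\tilde f\|_{L^2}\lesssim\|f\|_{L^2(\rho)}$ and $\|\tilde f\|_{H^\alpha}\lesssim\|f\|_{\mathcal H}$. Splitting its Fourier integral at radius $R$ gives, for $x\in\Omega$,

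$$f(x)^2\lesssim R^d\|f\|_{L^2(\rho)}^2+R^{d-2\alpha}\|f\|_{\mathcal H}^2=N^{\theta-1}\big(N\|f\|_{L^2(\rho)}^2+\|f\|_{\mathcal H}^2\big).$$

Since $\ell(x)=\|v_x\|^2=\sup_f f(x)^2/(\sigma^2\langle f,Cf\rangle)$, we obtain $\ell\lesssim N^{\theta-1}$ on $\Omega$.

For a lower bound, fix a closed ball of generic points in $\Omega$, and a smooth compactly supported $\phi$ with $\phi(0)=1$. For $x$ in the ball, take $f=\phi(R(\cdot-x))$. Then $\sigma^2\|f\|_{\mathcal H}^2+N\|f\|_{L^2(\rho)}^2\lesssim N^{1-\theta}$. For large $N$, uniformly on the ball, (13) gives $(P_tf)(x)=p_t(1)$, which is positive for full components. Hence $\ell_t\gtrsim N^{\theta-1}$ on the ball for at least two values of $t$.

The main term in Theorem 4.2 therefore has order $N^{2\theta-1}$, and the error term is $o(N^{2\theta-1})$. Finally, $2\theta-1=(d-2\nu)/(d+2\nu)$.

*Part 3.* By density, some sections $P_sk_z$ and $P_tk_{z'}$ with $s\ne t$ are not orthogonal in $L^2(\rho)$. Let $V$ be their span. Then

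$$\Delta_N\ge\Delta(V)=-\tfrac12\log(1-r_N^2),$$

where $r_N$ is the correlation coefficient of the $2\times2$ matrix $J_V$ in the basis given by these sections. By the strong law of large numbers, $r_N$ converges almost surely to a nonzero constant. Fatou's lemma gives $\liminf_N\mathbb E\Delta_N>0$. ∎
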